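# Secure Post-Encryption Compression with a Key-Independent Decoding Set: A Classification of the Pad Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed source encryption problem of Oohama and Santoso, in which the set of correctly decoded plaintexts may not depend on the keys. Each terminal applies a pad over a finite group $G$ and then compresses the result without using the key. We prove that the interior of their rate region is attained for all memoryless sources and keys on powers of $G$ if and only if $G$ is abelian of squarefree exponent. For every other group, including $\mathbb Z_4$, we construct a source and a key of full support for which this interior is nonempty, but every scheme of length $n$ and error probability $p_{\rm e}$ leaks at least $\frac1{32}\min\{\ln(1/p_{\rm e}),n/3\}-O(1)$ nats. The bound holds for arbitrary compressors at any rates. For solvable groups its logarithmic order is optimal.

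## I. Introduction

In this paper we determine the group pads for which the coding theorem of Oohama and Santoso [1] can be realized by compressing after encryption. In their framework two terminals encrypt correlated sources with correlated keys, and the set of correctly decoded plaintexts must be the same for all keys. Their direct theorem uses the post-encryption compression (PEC) of [2]: add the key, then apply a keyless affine map.

In [1], [2] and the recent work [3], the alphabets are taken to be finite fields without loss of generality. This is harmless if the encoders can be designed freely. PEC, however, is meant for a pad that is already installed, and that pad may add modulo 256 or compose permutations. For a pad over a finite group $G$, with alphabets that are powers of $G$, we obtain three results.

- a) If $G$ is non-abelian or has an element of order $p^2$ for a prime $p$, there are a source and a key satisfying the inequalities of [1] strictly, for which vanishing error forces unbounded leakage. For non-abelian $G$ the key entropy can exceed the required rate by any factor.
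- b) For all remaining groups, the interior of the region of [1] is attained with exponentially small error and leakage.
- c) For solvable $G$, interior rates are attained with error $\delta$ and leakage $O(\ln(1/\delta))$. This matches the lower bound in a).

PEC goes back to Johnson et al. [4], and Klinc et al. [5] studied it for block ciphers. Limitations of group codes are classical [6], [7]; see also [8]. Those results concern subgroups, whereas the fibers of our compressors are arbitrary sets.

Our converse uses Gowers's quasirandomness estimate [9] and standard sumset theorems [10]. Lemma 1 is related to the inevitability of carries [11]. The comparison of noise with erasures is in the spirit of [12], [13], and the link between secrecy and smoothing is discussed in [14]. Our direct proofs use linear codes [15], multilevel coding [16] and chaining [17].

## II. Secure Source Coding Problem

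### A. Preliminaries

Logarithms are natural. We identify a distribution on a finite set with its density relative to the uniform distribution, and $\|\cdot\|_r$ is taken under the uniform distribution. We write $D(Z)$ or $D(\mu)$ for the divergence from uniform. Thus $D(\mu)=\mathbb E\,\phi(\mu)$, where $\phi(t):=t\ln t-t+1$.

The conditional divergence $D(P_{Y|Z}\|W)$ is averaged over $Z$. On a product set, $\mu_J$ is the marginal on the coordinates $J$. The notation $J\sim\sigma$ means that $J$ contains each coordinate independently with probability $\sigma$.

### B. Basic System Description

Let $G$ be a finite group and $\mathcal X_i=G^{a_i}$, $i=1,2$. The source $(X_1,X_2)$ and the key $(K_1,K_2)$ take values in $\mathcal X_1\times\mathcal X_2$. They are memoryless and independent of each other. Bold letters denote sequences.

1. *Encryption:* Terminal $i$ computes the letterwise product $\mathbf Z_i=\mathbf K_i\mathbf X_i\in\mathcal X_i^n$.
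2. *Compression:* It publishes $C_i=\varphi_i(\mathbf Z_i)\in\mathcal C_i$, where $\varphi_i$ is any function.
3. *Decoding:* The sink observes $C_1,C_2,\mathbf K_1,\mathbf K_2$.

**Definition 1.** A *scheme* is a triple $(\varphi_1,\varphi_2,\mathcal D)$ with $\emptyset\ne\mathcal D\subseteq\mathcal X_1^n\times\mathcal X_2^n$ such that, for every $(\mathbf k_1,\mathbf k_2)$, the map
$$(\mathbf x_1,\mathbf x_2)\mapsto(\varphi_1(\mathbf k_1\mathbf x_1),\varphi_2(\mathbf k_2\mathbf x_2))$$
is injective on $\mathcal D$. Its rates are $\frac1n\ln|\mathcal C_i|$, and its error probability is $p_{\rm e}:=\Pr[(\mathbf X_1,\mathbf X_2)\notin\mathcal D]$.

The sink outputs the matching element of $\mathcal D$, or a fixed element of $\mathcal D$ if none matches. So $\mathcal D$ is the set of correct decoding for every key. This is the consequence of the Condition of [1] stated there in Property 2 a). We do not require $|\mathcal D|=|\mathcal C_1||\mathcal C_2|$. The Condition itself is stronger and is treated in Remark 2.

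We use both security criteria of [1]. The first is $\Delta_{\rm MI}:=I(\mathbf X_1\mathbf X_2;C_1C_2)$. The second, $\Delta_{\max}$, is the supremum of this mutual information over all plaintext distributions supported in $\mathcal D$.

## III. Main Results

Let $\mathcal R^\circ$ be the interior of the region of [1], that is, the set of $(R_1,R_2)$ with
$$H(X_1|X_2)<R_1<H(K_1),\qquad H(X_2|X_1)<R_2<H(K_2),$$
$$H(X_1X_2)<R_1+R_2<H(K_1K_2).$$

### A. Converse Theorem

**Theorem 1.** Suppose that $G$ is not an abelian group of squarefree exponent. Then there are $a_1,a_2$, a source, a key of full support, and a constant $c$ such that $\mathcal R^\circ\ne\emptyset$ and every scheme of every length $n$ satisfies
$$\min\{\Delta_{\rm MI},\Delta_{\max}\}\ge\frac1{32}\min\Big\{\ln\frac1{p_{\rm e}},\frac n3\Big\}-c.\tag{1}$$
If $G$ is non-abelian, the example can be chosen with $H(X_1|X_2)<1$ and $H(K_1)$ as large as desired.

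In these examples, exponentially small error forces leakage linear in $n$.

### B. Direct Theorems

**Theorem 2.** Let $G$ be abelian of squarefree exponent. For every source, key and $(R_1,R_2)\in\mathcal R^\circ$, and all large $n$, there are schemes with rates at most $R_1,R_2$ for which $p_{\rm e}$, $\Delta_{\rm MI}$ and $\Delta_{\max}$ decay exponentially in $n$.

**Theorem 3.** Let $G$ be solvable. For every source, key and $(R_1,R_2)\in\mathcal R^\circ$ there is a constant $c$ with the following property. For all $\delta\in(0,1/2]$ and $n\ge c\ln(1/\delta)$, some scheme with rates at most $R_1,R_2$ has
$$p_{\rm e}\le\delta,\qquad\max\{\Delta_{\rm MI},\Delta_{\max}\}\le c\ln(1/\delta).$$

Theorems 1 and 2 give the classification.

**Corollary 1.** Under either criterion, every point of $\mathcal R^\circ$ is attained with vanishing error and leakage, for all $a_1,a_2$ and all sources and keys, if and only if $G$ is abelian of squarefree exponent.

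For example, addition modulo 26 qualifies and addition modulo 256 does not. For solvable $G$ in Theorem 1, the least leakage at error $\delta$ is $\Theta(\ln(1/\delta))$ as $\delta\to0$, uniformly in $n\ge c\ln(1/\delta)$.

**Remark 1.** The obstruction needs both keyless compression and a key-independent $\mathcal D$. Encoders with separate access to key and plaintext can embed the alphabets in fields and apply [1]. If errors may depend on the key, random binning attains $\mathcal R^\circ$ under $\Delta_{\rm MI}$ for every $G$, by the Slepian–Wolf argument and (9) below.

**Remark 2.** The Condition of [1] also requires erroneous outputs to be those of one fixed source code, with surjective encoders onto $\mathcal C_i$ and an injective decoder. For each $\mathbf k$, the partition induced by $\mathbf x\mapsto\varphi_1(\mathbf k\mathbf x)$ then refines the partition of that source encoder. It has no more classes, so the two are equal. Hence the fibers of $\varphi_1$ are the cosets of a subgroup.

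Suppose that $G$ is abelian and has subgroups of prime orders $p<p'$. Take $X_1$ and $K_1$ uniform on these subgroups respectively, $X_2$ constant, and $K_2$ uniform and independent. Then $\mathcal R^\circ\neq\emptyset$. But subgroups split into primary components, so $C_1$ alone determines $\mathbf X_1$ whenever decoding succeeds. By Theorem 1 and the scheme of [1], [2], the nontrivial groups that qualify under the verbatim Condition are therefore exactly the additive groups of finite fields.

**Remark 3.** Our examples use high powers of $G$ and a nonuniform $K_1$. We do not know whether either can be avoided, nor whether Theorem 3 holds for non-solvable groups.

## IV. Proof of Theorem 1

We show that secrecy forces some fiber $A$ of $\varphi_1$ to be well spread. The algebra of $G$ then makes $A^{-1}A$ so large that $\mathcal D$ cannot avoid it.

For a density $\nu$ on a group, let $f^\nu$ be the density of $a^{-1}a'$, where $a,a'$ are independent with law $\nu$. A bar denotes passage to a quotient group.

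**Lemma 1.** Let $G$ be abelian, with exponent divisible by $p^2$ for a prime $p$, and let $s$ be the exponent divided by $p$. There are $r\in(1,2)$ and $c_1$, depending only on $s$, with the following property. For every $M$ and every density $\nu$ on $G^M$ whose image in $(G/sG)^M$ satisfies $\bar\nu\le L$,
$$\|f^\nu\|_2^2\le c_1L\|\nu\|_r^r.$$

Lemmas 1–3 are proved in the Appendix.

### A. Construction of the Source and the Key

We choose a group $\Gamma$, a normal subgroup $N$ of order $q\ge2$, integers $m\ge1$ and $k\ge2$, and numbers $r\in(1,2]$ and $\sigma,\tau\in(0,1)$. Set $\theta:=r-1$, $\lambda:=\phi(\tau)$ and $\kappa:=1/(k-1)$. We require
$$\lambda\ge1-(1-\pi)^2,\quad\text{where }\pi:=\frac{\sigma q^\theta}{1-\sigma+\sigma q^\theta},\tag{2}$$
$$m\tau\ln q>\ln k+\tfrac14,\qquad\kappa|\Gamma|\ge2.\tag{3}$$

*Case A: $G$ is non-abelian.* Let $\Gamma=G$, let $N$ be its commutator subgroup, and put $k=r=2$ and $\sigma=2^{-1/2}$. Since $\phi(0)=1$, a small $\tau$ gives (2). Every large $m$ then gives (3).

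*Case B: $G$ is abelian.* Take $s$ and $r$ from Lemma 1 and fix $\tau\in(\theta,1)$. Let
$$\Gamma=G^b,\quad N=(sG)^b,\quad m=1,\quad k-1=\lceil2q^\theta/\lambda\rceil,\quad\sigma=\kappa.$$
Then $\pi\le\sigma q^\theta\le\lambda/2$, which gives (2). Since $\ln k=\theta\ln q+O(1)$, a large $b$ gives (3).

In both cases choose $\zeta\in(0,1/8]$ with $\zeta m\ln|\Gamma|\le1/4$, and then $\tau_0\in(0,1)$ with $\phi(\tau_0)>1-\zeta$. Put $\mathcal X_1=\Gamma^m$. We call the $\Gamma$-valued coordinates *sites*, so a sequence of length $n$ has $M=mn$ sites.

*Source:* Draw a list of $k$ independent uniform elements of $\Gamma^m$, and let $X_1$ be the entry at a uniformly random position. Erase each of the $m$ sites independently with probability $\zeta$, simultaneously in all entries. The erased list is $X_2$. Embed its alphabet in $G^{a_2}$ with $a_2\ln|G|>H(X_2)$.

*Key:* The sites of $K_1$ are independent. Each is uniform on $\Gamma$ with probability $\tau_0$, uniform on $N$ with probability $(1-\tau_0)\tau$, and the identity otherwise. The key $K_2$ is uniform and independent of $K_1$.

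We have $H(X_1|X_2)\le\ln k+1/4$ and $H(K_1)\ge m\tau\ln q$. By (3), $\mathcal R^\circ\neq\emptyset$. The last assertion of the theorem follows by taking $m$ large in Case A.

### B. Secrecy Gives a Well-Spread Fiber

Let $T(x|z)$ be the probability that a site of $K_1$ equals $zx^{-1}$. Since $X_1$ is uniform, $T$ is the channel from a site of $Z_1$ back to the same site of $X_1$.

Let $Z$ be $\Gamma^M$-valued and let $S$ be a set of sites. For a coset $\omega$ of $N^S$, let $\mu_\omega$ be the law of $Z_S$ given $\bar Z_S=\omega$. We regard $\mu_\omega$ as a density on $\omega$, which is a product of $|S|$ sets of size $q$. Define
$$\psi(\omega):=\mathbb E_{J\sim\lambda}D(\mu_{\omega,J}),\qquad\Psi(S):=D(\bar Z_S)+\mathbb E\,\psi(\bar Z_S).$$

**Lemma 2.** There is $c_0$, independent of $M$, such that all $\Gamma^M$-valued random variables $Z,X$ satisfy
$$\mathbb E_{S\sim1-\zeta}\Psi(S)\le D(X)+c_0D(P_{X|Z}\|T^M).$$

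**Lemma 3.** Assume (2). For every density $\mu$ on a product of sets of size $q$, there is a density $\nu$ supported in the support of $\mu$ such that
$$\mathbb E_{J\sim\sigma}\|\nu_J\|_r^r\le\exp\big(\theta\,\mathbb E_{J\sim\lambda}D(\mu_J)\big).$$

Fix a scheme and put $\Delta:=\min\{\Delta_{\rm MI},\Delta_{\max}\}$. We may assume $p_{\rm e}\le1/2$. Let $\tilde X$ be $\mathbf X_1$ if $\Delta=\Delta_{\rm MI}$, and otherwise $\mathbf X_1$ conditioned on $(\mathbf X_1,\mathbf X_2)\in\mathcal D$. Put $\tilde Z=\mathbf K_1\tilde X$. Then
$$D(\tilde X)\le\ln2,\qquad I(\tilde X;\varphi_1(\tilde Z))\le\Delta.$$
The chain rule also gives
$$D(P_{\tilde X|\tilde Z}\|T^M)\le D(P_{\tilde X\tilde Z}\|P_{\mathbf X_1\mathbf Z_1})=D(\tilde X).$$

Conditioning on $\varphi_1(\tilde Z)$ does not change $P_{\tilde X|\tilde Z}$. Averaging over the ciphertext, we find a fiber $A$ of $\varphi_1$ such that $(Z,X)$, the pair $(\tilde Z,\tilde X)$ conditioned on $\tilde Z\in A$, satisfies
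$$D(X)+c_0D(P_{X|Z}\|T^M)\le\ell:=\Delta+(1+c_0)\ln2.$$

Let $p_{\rm e}(S)$ be the error probability given that $S$ is the set of unerased sites of the source. By Lemma 2 and three applications of Markov's inequality, some $S$ satisfies
$$\Psi(S)\le4\ell,\qquad p_{\rm e}(S)\le4p_{\rm e},\qquad|S|\ge M/2.\tag{4}$$
Fix this $S$ and put $L:=4e^{8\ell}$.

Let $\Omega$ be the set of cosets $\omega$ of positive probability with $\psi(\omega)\le8\ell$. Then $\Pr[\bar Z_S\in\Omega]\ge1/2$. If $\Omega$ contains a fraction $u$ of all cosets, data processing gives $4\ell\ge\frac12\ln(1/u)-\ln2$. Hence $u\ge1/L$.

Apply Lemma 3 to $\mu_\omega$ for each $\omega\in\Omega$, and let $\nu$ be the uniform mixture of the resulting distributions. It is a density on $\Gamma^S$, supported in the projection of $A$. Let $\mathsf E_I$ denote averaging over the coset of $N$ at each site of $I$. Then
$$\bar\nu\le L,\qquad\mathbb E_{J\sim\sigma}\|\mathsf E_{S\setminus J}\nu\|_r^r\le u^{1-r}e^{8\theta\ell}\le L^2.\tag{5}$$

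### C. The Differences of the Fiber Are Well Spread

Put $f:=f^\nu$ and $\Theta:=\mathbb E_{J\sim\kappa}\|f_J\|_2^2$. We claim that
$$\Theta\le c_2e^{32\Delta},\tag{6}$$
where $c_2$ depends neither on $n$ nor on the scheme.

*Case A:* Here $\Theta=\|f\|_2^2$. For an irreducible representation $\varrho=\bigotimes_{t\in S}\varrho_t$ of dimension $d_\varrho$, let $I(\varrho)$ be the set of sites at which $\varrho_t$ is nontrivial on $N$. One-dimensional representations are trivial on $N$, so $d_\varrho\ge2^{|I(\varrho)|}$. With $w_\varrho:=d_\varrho\|\hat\nu(\varrho)\|_{\rm HS}^2$, we have
$$\|f\|_2^2\overset{(a)}\le\sum_\varrho\frac{w_\varrho^2}{d_\varrho}\le\Big(\sum_\varrho w_\varrho\sigma^{|I(\varrho)|}\Big)^2\overset{(b)}=\Big(\mathbb E_{J\sim\sigma}\|\mathsf E_{S\setminus J}\nu\|_2^2\Big)^2\le L^4.$$
Step (a) is Plancherel's theorem together with $\hat f=\hat\nu^*\hat\nu$. Step (b) holds because $N$ is normal, so $\mathsf E_{S\setminus J}$ projects onto the representations with $I(\varrho)\subseteq J$.

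*Case B:* We have $f_J=f^{\nu_J}$, and the image of $\nu_J$ in the quotient is bounded by $L$. Jensen's inequality gives $\|\nu_J\|_r\le\|\mathsf E_{S\setminus J}\nu\|_r$. Since $\sigma=\kappa$, Lemma 1 and (5) give $\Theta\le c_1L^3$.

In both cases (6) follows.

### D. Evaluation of the Error Probability

Condition on $S$. Write $y$ for $\mathbf X_2$ and $x$ for the restriction of $\mathbf X_1$ to $S$. Given $(x,y)$, the rest of $\mathbf X_1$ is uniform. Call $(x,y)$ *good* if more than half of the completions of $x$ form, with $y$, an element of $\mathcal D$. By (4), a pair is bad with probability at most $8p_{\rm e}$.

If $(x,y)$ and $(x',y)$ are good and $x\neq x'$, then $f(x^{-1}x')=0$. To see this, suppose that $a,a'\in A$ satisfy $(a^{-1}a')_S=x^{-1}x'$. The map $\xi\mapsto\xi':=\xi a^{-1}a'$ is a bijection from the completions of $x$ to those of $x'$. So for some $\xi$, both $(\xi,y)$ and $(\xi',y)$ lie in $\mathcal D$. The key $a\xi^{-1}$ maps $\xi$ to $a$ and $\xi'$ to $a'$, contrary to Definition 1.

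Now form $x'$ by taking, in each letter, the list entry at a uniformly random position other than that of $x$. The triple $(x,x',y)$ is symmetric in $x$ and $x'$, and $x^{-1}x'$ is uniform on $\Gamma^S$. Let $\Lambda$ be the conditional mean of $f(x^{-1}x')$ given $y$ and the positions of $x$.

Two independent choices of $x'$ use the same position in a letter with probability $\kappa$, and otherwise use independent entries. Since $k=2$ or $m=1$, this gives $\mathbb E\Lambda^2=\Theta$. Therefore
$$1=\mathbb Ef(x^{-1}x')\overset{(a)}\le2\,\mathbb E\big[\Lambda\,\mathbf 1\{(x,y)\text{ is bad}\}\big]+f(1)|\Gamma|^{-|S|}\overset{(b)}\le\sqrt\Theta\,\big(6\sqrt{p_{\rm e}}+2^{-n/4}\big).\tag{7}$$
Step (a) follows from the preceding observation and symmetry, the last term accounting for $x=x'$. Step (b) uses the Cauchy–Schwarz inequality, (3), (4), and
$$f(1)^2\le|\Gamma|^{|S|}\|f\|_2^2\le(|\Gamma|/\kappa)^{|S|}\Theta.$$

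From (6) and (7) we obtain $1\le49c_2e^{32\Delta}\max\{p_{\rm e},2^{-n/2}\}$, which proves (1). ∎

## V. Proofs of Theorems 2 and 3

We use the linear form of the Slepian–Wolf theorem (see [15]). Suppose that finitely many jointly memoryless sources take values in vector spaces over prime fields, and that each is multiplied by an independent uniformly random matrix. If the rates satisfy the Slepian–Wolf inequalities strictly, given any decoder side information, then the expected error probability decays exponentially.

For a plaintext pair $\mathbf x$, let $d(\mathbf x)$ be the divergence from uniform of $(C_1,C_2)$ given $\mathbf x$. Then
$$\Delta_{\rm MI}\le\mathbb E\,d(\mathbf X),\qquad\Delta_{\max}\le\max_{\mathbf x\in\mathcal D}d(\mathbf x).\tag{8}$$

### A. A Code with Stages

Let $G$ be abelian of squarefree exponent. Each letter of terminal $i$ splits into *parts* $(i,p)$, one for each prime $p$ dividing $|G|$. Each part is a vector over $\mathbb F_p$.

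Fix a *frame* of finitely many letters, and call each part of each of its letters an *item*. Give each item $e$ a stage and a rate $\rho_e>0$, and write $\rho(\mathcal A)=\sum_{e\in\mathcal A}\rho_e$. Write $e'\prec e$ if $e'$ belongs to the same terminal as $e$ and to an earlier stage. A set of items is *closed* if it contains all predecessors of its members. The *slack* of $\mathcal A$ is $H(K_{\mathcal A})-\rho(\mathcal A)$. Consider two conditions.

- **(R)** Every nonempty set $\mathcal S$ within one stage satisfies $\rho(\mathcal S)>H(X_{\mathcal S}|X_{\mathcal S'})$, where $\mathcal S'$ consists of all other items of that stage and of earlier stages.
- **(S)** Every nonempty closed set has positive slack.

**Lemma 4.** Under (R) and (S), there are schemes whose $p_{\rm e}$, $\Delta_{\rm MI}$ and $\Delta_{\max}$ decay exponentially. Their $i$th rate tends to the total rate of the items of terminal $i$, divided by the frame length.

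*Proof.* Use $v$ frames, and let $\mathbf z_e$ collect the pad outputs for item $e$. The terminal sends
$$\mathbf z_eA_e+h_e\big((\mathbf z_{e'})_{e'\prec e}\big)\in\mathbb F_p^{m_e},\qquad m_e=\lceil v\rho_e/\ln p\rceil.$$
The matrices $A_e$ and the functions $h_e$ are independent and uniformly random.

Having decoded the earlier stages, the sink removes the masks and the keys, and obtains $\mathbf x_eA_e$ for the current stage. So the set $\mathcal D_0$ on which all stages succeed does not depend on the keys. By (R), its complement has exponentially small expected probability.

Fix $\mathbf x$ and two key pairs. Let $\mathcal A$ be the closed set of items $e$ such that the key pairs agree on $e$ and on all its predecessors. For each $e\notin\mathcal A$, the two transmitted components coincide independently with probability $p^{-m_e}$. Put $M_{\mathcal A}:=\prod_{e\in\mathcal A}p^{m_e}$, where $p$ is the prime of $e$. Jensen's inequality gives, for $0<\eta\le1$,
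$$\mathbb E\,d(\mathbf x)\le\mathbb E\ln\Big(1+\sum_{\mathcal A}M_{\mathcal A}P(\mathbf K_{\mathcal A})\Big)\le\frac1\eta\sum_{\mathcal A}M_{\mathcal A}^\eta\,\mathbb E\big[P(\mathbf K_{\mathcal A})^\eta\big].\tag{9}$$
The sums run over nonempty closed sets, and $P$ is the probability mass function of $\mathbf K_{\mathcal A}$. By (S), the right side decays exponentially when $\eta$ is small.

Letters left over after the last full frame are sent uncompressed in a final stage, masked in the same way. This multiplies the right side of (9) by a bounded factor.

Fix a code for which $\Pr[\mathbf X\notin\mathcal D_0]+\mathbb E\,d(\mathbf X)\le\epsilon$, with $\epsilon$ exponentially small. Take $\mathcal D=\{\mathbf x\in\mathcal D_0:d(\mathbf x)\le\sqrt\epsilon\}$. Markov's inequality and (8) finish the proof. ∎

### B. Proof of Theorem 2

Let $\mathcal P_i$ be the set of parts of terminal $i$. We construct a frame in three steps.

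*Step 1: Selecting parts.* Suppose that $\mathcal P,\mathcal V$ are disjoint sets of parts with $H(X_{\mathcal P}|X_{\mathcal V})<H(K_{\mathcal P})$. Choose a minimal $\mathcal U\subseteq\mathcal P$ with $H(X_{\mathcal U}|X_{\mathcal V})<H(K_{\mathcal U})$. Split $H(K_{\mathcal U})$ into rates $\rho_e$ by the chain rule. For nonempty $\mathcal S\subseteq\mathcal U$, minimality gives
$$H(K_{\mathcal S})\ge\rho(\mathcal S)\ge H(K_{\mathcal U})-H(K_{\mathcal U\setminus\mathcal S})>H(X_{\mathcal S}|X_{\mathcal V\cup(\mathcal U\setminus\mathcal S)}).$$
After the rates are scaled down slightly, $\rho(\mathcal S)$ lies strictly between the two outer quantities.

*Step 2: A start-up.* We find a set of items, meeting both terminals, which satisfies (R) and (S) by itself. Apply Step 1 with $\mathcal P=\mathcal P_1\cup\mathcal P_2$ and $\mathcal V=\emptyset$. If $\mathcal U$ meets both terminals, one letter and one stage suffice.

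Otherwise assume by symmetry that $\mathcal U\subseteq\mathcal P_2$. In stage 1 put the parts $\mathcal U$ of many letters. In stage 2 put all parts $\mathcal P_2$ of one further letter, at rates exceeding the logarithms of their alphabet sizes. In stage 3 put the parts of this same letter selected by Step 1 with $\mathcal P=\mathcal P_1$ and $\mathcal V=\mathcal P_2$.

Condition (R) holds by construction. A closed set containing a stage-2 item contains all of stage 1, whose slack is as large as we wish. Every other nonempty closed set has positive slack by Step 1 and the independence of letters. So (S) holds.

*Step 3: The frame.* The pair $(R_1,R_2)$ strictly dominates a convex combination of the two Slepian–Wolf corner points. Split these points among the parts by the chain rule and add a small constant. This gives rates for the parts of one letter which satisfy (R) as a single stage, and whose totals are below $R_1,R_2$. We call such a letter *regular*.

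The frame consists of the following, in this order:

- $B_1$ parallel copies of the start-up;
- $B_2$ regular letters, one stage each;
- a last stage containing the unused items of the start-up letters, at rates exceeding the logarithms of their alphabet sizes.

Condition (R) is clear. To check (S), let $\gamma_0>0$ be the least slack of a nonempty closed set of one start-up, and put
$$\gamma:=\min\{H(K_1)-R_1,\ H(K_2)-R_2,\ H(K_1K_2)-R_1-R_2\}>0.$$

A nonempty closed set within the start-ups has positive slack. Any other nonempty closed set meets every copy of the start-up, and these copies contribute at least $B_1\gamma_0$. Each terminal has at most one regular letter that is only partly included, and these letters lose at most $2(R_1+R_2)$. Every other regular letter met by the set contributes at least $\gamma$.

Items of the last stage lose $O(B_1)$. They are present only if some terminal has all its regular letters included, in which case at least $B_2-1$ letters contribute $\gamma$.

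Choosing $B_1$ large and then $B_2$ large gives (S), and makes the rates per letter smaller than $R_1,R_2$. Lemma 4 proves the theorem. ∎

### C. Proof of Theorem 3

*Compression without secrecy.* The group $\mathcal X_i$ has a series $G_0\triangleright G_1\triangleright\dots\triangleright\{1\}$ with $G_0=\mathcal X_i$, and surjective homomorphisms $\chi_j:G_{j-1}\to\mathbb F_{p_j}$ with kernels $G_j$. Fix representatives of the left cosets of each $G_{j-1}$. If $t$ represents $xG_{j-1}$, define the $j$th digit of $x$ by $x^{(j)}:=\chi_j(t^{-1}x)$. The first $j$ digits determine $xG_j$.

If $g$ is a key letter and $t'$ represents $gtG_{j-1}$, then
$$(gx)^{(j)}=x^{(j)}+\chi_j(t'^{-1}gt).$$
The last term is known to the sink once it has decoded the earlier digits. We may therefore apply linear codes digit by digit, one terminal after the other, and the set of correct decoding does not depend on the keys.

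Time sharing between the two orders gives $R_i'<R_i$ and $\gamma>0$ with the following property. For every large length $l$ there is a scheme $(\varphi_1^l,\varphi_2^l,\mathcal D^l)$ with error at most $e^{-\gamma l}$, in which $\varphi_i^l$ takes values in the integers modulo $\lfloor e^{lR_i'}\rfloor$.

*Chaining.* Given $l_0\le n$, cut the letters into blocks of lengths $l_0,l_1,\dots,l_B$ and a remainder shorter than $l_0$. We can arrange that $l_b-l_{b-1}\in\{0,1\}$ and that no length occurs more than twice.

Terminal $i$ sends its pad outputs on the remainder, the value $\varphi_i^{l_0}(\mathbf z_{i,0})$, and
$$C_{i,b}=\varphi_i^{l_b}(\mathbf z_{i,b})+h_{i,b}(\mathbf z_{i,b-1}),\qquad1\le b\le B,$$
where the $h_{i,b}$ are uniformly random functions. Decoding block by block succeeds for all keys on the product of the sets $\mathcal D^{l_b}$. The error is $O(e^{-\gamma l_0})$, and the rates are at most $R_i$ once $n/l_0$ exceeds a constant.

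Fix $\mathbf x$, and let $d_b(\mathbf x)$ be the divergence from uniform of the pair of masks used in block $b$. The later ciphertexts are functions of the pad outputs in blocks $b,\dots,B$, and those outputs are independent of block $b-1$. So the entropy of $(C_{1,b},C_{2,b})$ given the later ciphertexts is at least the entropy of this pair of masks. Summing over $b$ gives
$$d(\mathbf x)\le O(l_0)+\sum_bd_b(\mathbf x).$$

Apply the computation (9) with $\mathcal A\subseteq\{1,2\}$. Since $(R_1,R_2)\in\mathcal R^\circ$, it gives $\mathbb E\,d_b(\mathbf x)=O(e^{-\gamma'l_{b-1}})$ for some $\gamma'>0$. Fix masks with $\mathbb E\sum_bd_b(\mathbf X)=O(e^{-\gamma'l_0})$, and delete from the decoding set all $\mathbf x$ with $\sum_bd_b(\mathbf x)>1$. Taking $l_0$ to be a large multiple of $\ln(1/\delta)$ and using (8) proves the theorem. ∎

## Appendix

### A. Proof of Lemma 1

We use two results on a finite set $B$ in an abelian group [10, Chs. 2 and 6].

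- *Balog–Szemerédi–Gowers:* There is an absolute constant $c_3\ge1$ with the following property. If $b_1-b_2=b_3-b_4$ has $|B|^3/V$ solutions in $B$, then some $B'\subseteq B$ satisfies $|B'|\ge|B|/V_1$ and $|B'-B'|\le V_1|B'|$, where $V_1=(2V)^{c_3}$.
- *Plünnecke–Ruzsa:* If $|B'-B'|\le V_1|B'|$, then the $j$-fold sumset of $B'$ has size at most $V_1^j|B'|$.

Let $\|g\|_{U^2}$ be the $\ell^4$ norm of the Fourier coefficients of $g$. This norm is monotone on nonnegative functions, and $\|f^\nu\|_2^2=\|\nu\|_{U^2}^4$.

For $t=2,4,8,\dots$, let $B=\{t/2<\nu\le t\}$. Suppose that $B$ has density $\alpha>0$ in $G^M$, and write $\|\mathbf 1_B\|_{U^2}^4=\alpha^3/V$. Take $B'$ as above, and let $\alpha'$ be its density. The $\nu$-probability of $B'$ is at least $t\alpha'/2$. So its image in $(G/sG)^M$ has density at least $\bar\alpha:=t\alpha'/(2L)$.

Since $s^2G=0$, multiplication by $s$ induces a surjective homomorphism from $(G/sG)^M$ to $(sG)^M$. Hence $\{sb:b\in B'\}$ has density at least $\bar\alpha$ in $(sG)^M$. It follows that $\{b+sb':b,b'\in B'\}$ has density at least $\bar\alpha^2$ in $G^M$.

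This set lies in the $(s+1)$-fold sumset of $B'$, so $\bar\alpha^2\le V_1^{s+1}\alpha'$. Consequently
$$t^2\alpha\le4L^2V_1^{s+2}.$$
Put $\beta:=1/(c_3(s+2))\le1/4$ and $r:=2-\beta/2$. Then
$$\|t\mathbf 1_B\|_{U^2}^4=\frac{t^4\alpha^3}V\le2(4L^2)^\beta(t\alpha)^{2-\beta}\,t^{2-\beta}\alpha\overset{(a)}\le64L\,t^{-\beta/2}\|\nu\|_r^r.$$
Step (a) uses $L\ge1$, $t\alpha\le2$ and $t^r\alpha\le4\|\nu\|_r^r$.

The part of $\nu$ on $\{\nu\le1\}$ has $U^2$ norm at most $1$, and $L\|\nu\|_r^r\ge1$. Summing the $U^2$ norms over $t$ proves the lemma. ∎

### B. A Tensorization Lemma

**Lemma 5.** Fix channels $W,W'$, distributions $Q,Q'$, and $u,u'\in(0,\infty]$, with $\infty\cdot0=0$. Suppose that all single-letter triples $(Z,X,Y)$ satisfy
$$D(P_Y\|Q)\le D(P_X\|Q')+uD(P_{Y|Z}\|W)+u'D(P_{X|Z}\|W').\tag{10}$$
Then (10), with product channels and product distributions, holds for all triples of sequences in which $X$ and $Y$ are conditionally independent given $Z$.

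*Proof.* Let $d_t$ be the divergence of $(Y_{\le t},X_{>t})$ from the corresponding product of copies of $Q$ and $Q'$. With $V_t=(Y_{<t},X_{>t})$,
$$d_t-d_{t-1}=D(P_{Y_t|V_t}\|Q)-D(P_{X_t|V_t}\|Q').$$
Apply (10) conditionally on $V_t$. By convexity and conditional independence,
$$D(P_{Y_t|Z_tV_t}\|W)\le D(P_{Y_t|ZY_{<t}}\|W),\qquad D(P_{X_t|Z_tV_t}\|W')\le D(P_{X_t|ZX_{>t}}\|W').$$
Sum over $t$ and use the chain rule. ∎

### C. Proof of Lemma 2

We first note that, for $0<\tau<1$ and $t\ge0$,
$$\phi(\tau+(1-\tau)t)\ge\phi(\tau)\phi(t).\tag{11}$$
Indeed, the difference of the two sides vanishes at $0$, and vanishes together with its derivative at $1$. Its second derivative has the sign of
$$(1-\tau)^2t-\phi(\tau)(\tau+(1-\tau)t).$$
This affine function is negative at $0$, and it is nonnegative at $1$ because $\phi(\tau)\le(1-\tau)^2$. So the difference is concave up to some $t_0\le1$ and convex afterwards, which proves (11).

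Consider one site. Let $b$ be the density of the output of $T$ on input $Z$, and let $w$ be the density of $X$. Write $D(Z|\bar Z):=D(Z)-D(\bar Z)$. Applying (11) with $\tau$ in each coset of $N$, and then with $\tau_0$ on $\Gamma$, gives
$$D(b)\ge\phi(\tau_0)\big[D(\bar Z)+\lambda D(Z|\bar Z)\big].\tag{12}$$

Since $\tau_0\le b\le|\Gamma|$ and $w\le|\Gamma|$, we have the pointwise bounds
$$\phi(b)\le\phi(w)+(b-w)\ln b,\qquad(\ln b)^2\le c_4\phi(b),\qquad(b-w)^2\le2|\Gamma|\,b\,\phi(w/b),$$
where $c_4$ depends only on $\tau_0$ and $|\Gamma|$. By the arithmetic–geometric mean inequality, for every $\eta>0$,
$$(1-\eta)D(b)\le D(X)+\frac{c_4|\Gamma|}{2\eta}D(w\|b).\tag{13}$$
Data processing gives $D(w\|b)\le D(P_{X|Z}\|T)$. Choose $\eta$ with $(1-\eta)\phi(\tau_0)=1-\zeta$, and put $c_0=c_4|\Gamma|/(2\eta)$.

Let $W$ output $z$ with probability $(1-\zeta)\lambda$, the coset $\bar z$ with probability $(1-\zeta)(1-\lambda)$, and an erasure otherwise. Let $Q$ be its output distribution under uniform input. On input $Z$, its output $Y$ satisfies
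$$D(P_Y\|Q)=(1-\zeta)\big[D(\bar Z)+\lambda D(Z|\bar Z)\big].$$
So (12) and (13) give (10) with $u=\infty$, $u'=c_0$, $W'=T$ and $Q'$ uniform. For $M$ sites, the divergence of the output of $W^M$ from $Q^M$ equals $\mathbb E_{S\sim1-\zeta}\Psi(S)$. Lemma 5 completes the proof. ∎

### D. Proof of Lemma 3

Let $W$ be the erasure channel that keeps its input with probability $\sigma$, and let $Q$ be its output distribution under uniform input. Put $u:=r/\theta=1+1/\theta$. We first show that, for one coordinate with $Z\sim\mu$,
$$D(P_Y\|Q)\le\lambda D(\mu)+uD(P_{Y|Z}\|W).\tag{14}$$

We may assume that $Y$ is either $Z$ or an erasure. Let $\epsilon(z)$ be the probability that $z$ is kept, and let $d_2$ denote binary divergence. Convexity gives
$$D(P_Y\|Q)\le\mathbb E\big[d_2(\epsilon(Z)\|\sigma)+\epsilon(Z)\ln\mu(Z)\big].$$
The Gibbs variational inequality gives
$$\epsilon\ln t-\theta^{-1}d_2(\epsilon\|\sigma)\le\theta^{-1}\ln(1-\sigma+\sigma t^\theta).$$
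Hence $D(P_Y\|Q)-uD(P_{Y|Z}\|W)$ is at most the uniform average of $g(\mu)$, where
$$g(t):=\frac t\theta\ln(1-\sigma+\sigma t^\theta).$$

We have $g(1)=0$ and $g'(1)=\sigma$. Put $\pi_t:=\sigma t^\theta/(1-\sigma+\sigma t^\theta)$. For $0<t\le q$, (2) gives
$$g''(t)=\frac{\pi_t+\theta\pi_t(1-\pi_t)}t\le\frac\lambda t=\lambda\phi''(t).$$
Thus $g(t)\le\sigma(t-1)+\lambda\phi(t)$ on $[0,q]$, which proves (14).

The term $\lambda D(\mu)$ is the output divergence of the erasure channel that keeps its input with probability $\lambda$. Apply Lemma 5 with that channel as $W'$ and with $u'=\infty$. From now on $W$ and $Q$ denote products. For $Z\sim\mu$ on the product set and any $Y$, we obtain
$$D(P_Y\|Q)-uD(P_{Y|Z}\|W)\le\psi:=\mathbb E_{J\sim\lambda}D(\mu_J).\tag{15}$$

Let $\nu$ minimize $F:=\mathbb E_{J\sim\sigma}\|\nu_J\|_r^r$ among densities supported in the support of $\mu$. For an output $y=(J,z_J)$ of $W$, put $h(y):=\nu_J(z_J)^\theta$. Then $\mathbb E_Qh^u=F$. Perturbing $\nu$ toward a point mass shows that
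$$Wh(z):=\sum_yW(y|z)h(y)\ge F$$
for every $z$ in the support of $\mu$.

Take $P_{Y|Z}(y|z)=W(y|z)h(y)/Wh(z)$. Then
$$u\ln F\le u\,\mathbb E\ln Wh(Z)=\mathbb E\ln h(Y)^u-uD(P_{Y|Z}\|W)\overset{(a)}\le\ln F+\psi.$$
Step (a) follows from $\mathbb E\ln h(Y)^u\le\ln\mathbb E_Qh^u+D(P_Y\|Q)$ and (15). Since $u-1=1/\theta$, we conclude that $\ln F\le\theta\psi$. ∎
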